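# Limits to learning from decoupled queries in tree networks with unequal output weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queries for a tree committee machine can be constructed cheaply by treating each hidden unit separately. We determine how far this idea extends to tree networks with unequal output weights, for noise-free teachers with uniformly random hidden weight vectors, in the limit of many inputs per hidden unit. Queries orthogonal to the mean weight vectors still yield one bit each on average. In a large network with Gaussian output weights, however, every rule that orients the hidden units' inputs by independent fair coins has generalization error at least of order $\alpha^{-3}$ after $\alpha$ queries per weight. When the output weights are known, this order is attained, and a simple filter restores exponential decay. For a fixed number $K$ of hidden units, with known output weights and no redundant unit, we find the best decay constant of such rules exactly. For Gaussian output weights it is typically of order $K^{-1/2}$.

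---

A learner that chooses its training inputs can generalize much better than one that receives them at random. A common choice is the *minimum entropy query*, whose answer halves the set of networks consistent with the data. Sollich [1] found by a replica calculation that such queries give exponentially decaying error in a large tree committee machine, where random examples give only algebraic decay [2]. He also proposed a cheap construction, in which each hidden unit receives a random input orthogonal to its mean weight vector. This was predicted to give the same entropy decrease and a slightly smaller error. His paper ends by asking whether the construction still approximates minimum entropy queries when the hidden-to-output weights are free, and whether the gain in generalization carries over.

We answer both questions for networks with non-overlapping receptive fields and many inputs per hidden unit. The entropy decrease survives for all output weights. The exponential decay in a large network fails for Gaussian output weights, and the obstruction applies to every rule that leaves the relative signs of the hidden units' inputs to chance.

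For perceptrons, query learning has been analysed in detail [3–7]. For multi-layer networks there are algorithms with guarantees [8,9], and general criteria for exponential learning from queries are under study [10]. It is known that information gain alone need not force a small error [5]. These works do not determine the cost of treating hidden units separately, and we know of no earlier lower bound specific to such rules. Our approach regards the hidden units as senders that share one channel, the output unit. We borrow the rate region of a multiple-access channel [11], which has been applied to searches for several targets [12], and Horstein's feedback scheme [13]. No replica assumption is used.

We consider a tree network with $K$ hidden units, each having $n=N/K\ge3$ inputs of its own. Its output is

$$
y=g(\sigma)=\operatorname{sgn}\Big(\sum_{i=1}^K v_i\sigma_i\Big),\qquad \sigma_i=\operatorname{sgn}(w_i\cdot x_i). \tag{1}
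$$

The teacher's $w_i$ are independent, uniformly distributed unit vectors. Signs of output weights can be absorbed into the $w_i$, so we take $0<v_1\le\dots\le v_K$ and $\sum v_i^2=1$. We assume that the sum in (1) never vanishes. The learner is told $v$, so our lower bounds also cover unknown output weights. After $p\le\alpha N$ queries it returns an arbitrary predictor. Its generalization error $\epsilon_g$ is the probability of a mistake on a standard Gaussian test input, averaged over teachers and training runs.

We call a query rule *decoupled* if each query can be generated as follows. The learner chooses nonzero vectors $z_1,\dots,z_K$, using the earlier examples and private randomness in any way. The query is then $x_i=\xi_i z_i$, with fresh independent fair signs $\xi_i$. This covers every rule whose query distribution is invariant under each reversal $x_i\to-x_i$. In particular it covers random examples and the construction of Ref. [1], with exact or estimated means. The essential property is that on each query, $\sigma$ is uniform on $\{\pm1\}^K$ and independent of the teacher and the past.

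We write $\omega$ for all the learner's random numbers, including the signs. Given $\omega$, only finitely many queries and estimates can arise. Degenerate events such as $w_i\cdot x_i=0$ therefore have probability zero.

Let $\hat g_U$, for $U\subseteq\{1,\dots,K\}$, be the Fourier coefficients of $g$ [14]. Then $\sum_U\hat g_U^2=1$ and $\hat g_\emptyset=0$. The coefficient $\gamma_i=\hat g_{\{i\}}$ is the probability that unit $i$ is *pivotal*, meaning that reversing $\sigma_i$ reverses $y$. If $v_i\ge v_k$, the average of $g(\sigma)(\sigma_i-\sigma_k)$ over $\sigma_i,\sigma_k$ is nonnegative for any values of the other signs. This exchange argument gives $\gamma_1\le\dots\le\gamma_K$. For independent pairs $(\sigma_i,\sigma_i')$ of fair signs with correlations $\rho_i$,

$$
\mathbb E\,g(\sigma)g(\sigma')=\sum_U\hat g_U^2\prod_{i\in U}\rho_i. \tag{2}
$$

We also use the standard bound $\frac12\sin^{n-1}t$ on the measure of a spherical cap of angular radius $t\le\pi/2$. Entropies are in nats, and $h$ is the binary entropy function. It satisfies $4q(1-q)\le h(q)/\ln2\le[4q(1-q)]^{1/2}$.

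We begin with the entropy $s=N^{-1}\mathbb E\ln V$, where $V$ is the fraction of weight space consistent with the examples. Let $\langle\cdot\rangle$ denote the average over this version space. Put $\bar w_i=\langle w_i\rangle$, and let $P_i$ project onto the orthogonal complement of $\bar w_i$. The constructive rule of Ref. [1] draws the $x_i$ independently from $\mathcal N(0,P_i)$, up to an irrelevant normalization.

**Theorem 1.** *Fix $K$, $v$ and $\alpha>0$. With $p=\lfloor\alpha N\rfloor$ queries, the constructive rule with exact means gives $s\to-\alpha\ln2$ as $n\to\infty$.*

A query lowers the expected value of $\ln V$ by $h((1+\langle y\rangle)/2)$, which lies between $(1-\langle y\rangle^2)\ln2$ and $\ln2$. To prove the theorem it suffices to show that $\mathbb E\langle y\rangle^2$, averaged over the $p$ steps, tends to zero.

Take independent samples $w,w'$ from the current version space. Let $r_i$ be the cosine of the angle between $\delta_i=P_iw_i$ and $\delta_i'=P_iw_i'$. On the next query their hidden outputs have correlation $f(r_i)$, where $f(r)=(2/\pi)\arcsin r$. Since $|f(r)|\le|r|$, Eq. (2) gives

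$$
\mathbb E_x\langle y\rangle^2\le\sum_{i:\gamma_i>0}\langle|r_i|\rangle. \tag{3}
$$

We show that large $|r_i|$ would make $\bar w_i$ move too fast. Given the query, the mean squared change of $\bar w_i$ is $|\langle y(w_i-\bar w_i)\rangle|^2/(1-\langle y\rangle^2)$, or zero if the answer is certain. In either case it is at least $|\langle y\delta_i\rangle|^2$. By (2),

$$
\mathbb E_x|\langle y\delta_i\rangle|^2
=\sum_U\hat g_U^2\Big\langle\delta_i\cdot\delta_i'\prod_{k\in U}f(r_k)\Big\rangle
\ge\frac2\pi\gamma_i^2\big\langle|\delta_i||\delta_i'|r_i^2\big\rangle. \tag{4}
$$

Here each term averages a product of positive semidefinite kernels and is therefore nonnegative. We have kept only $U=\{i\}$ and used $rf(r)\ge2r^2/\pi$. The vectors $\bar w_i$ form a martingale in the unit ball, so the expectations of (4) sum to at most one over all steps.

Given $\omega$, the vector $\bar w_i$ at any one step has at most $2^p$ possible values. The cap bound thus gives $\Pr(|\delta_i|\le t)\le2^pt^{n-1}$. For $t=2^{-1-2\alpha K}$ this is at most $2^{1-n}$. Separating off this event for the two samples and applying the Cauchy–Schwarz inequality yields

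$$
\frac1p\sum_{\text{steps}}\mathbb E\langle|r_i|\rangle\le2^{2-n}+\frac1{t\gamma_i}\sqrt{\frac{\pi}{2p}}\longrightarrow0 .
$$

Together with (3), this proves Theorem 1. The value $ds/d\alpha=-\ln2$ predicted in Ref. [1] thus needs neither equal output weights nor large $K$.

We now turn to the generalization error. Let $d(w,w')$ be the probability that two networks disagree on a test input, and let $\theta_i$ be the angle between $w_i$ and $w_i'$. Equation (2) with $\rho_i=1-2\theta_i/\pi$ gives the first inequality below, and a union bound gives the second:

$$
\frac1\pi\sum_i\gamma_i^2\theta_i\le d(w,w')\le\frac1\pi\sum_i\theta_i. \tag{5}
$$

Put $D=\sum v_i^2\theta_i$. If $v_K\to0$, the bivariate central limit theorem gives $d=\pi^{-1}\arccos(1-2D/\pi)+o(1)$, uniformly in the angles. Hence

$$
\tfrac13\sqrt D-o(1)\le d(w,w')\le\sqrt D+o(1). \tag{6}
$$

Consider the infimum of $\epsilon_g$ over all decoupled rules and predictors. We denote its limit for $n\to\infty$ by $\epsilon_K^*(\alpha)$, and the subsequent limit $K\to\infty$ by $\epsilon_\infty^*(\alpha)$. These limits need not exist: our lower bounds hold for lower limits and our upper bounds for upper limits.

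For large networks we assume that $v_K\to0$ and that, for $0<F\le1$,

$$
\sum_{i\le FK}v_i^2\to\Delta(F)^2,\qquad \Delta(F)\asymp F^\beta. \tag{7}
$$

The symbol $\asymp$ means that the ratio lies between two positive constants. Thus $\Delta(F)$ is the typical contribution of the weakest fraction $F$ of the units to the sum in (1). The committee machine has $\beta=1/2$. By *Gaussian output weights* we mean the sorted and normalized absolute values of $K$ independent standard normal variables. By the strong law of large numbers they satisfy these assumptions almost surely, with $\Delta(F)^2\sim\pi F^3/6$ for small $F$, so that $\beta=3/2$.

**Theorem 2.** *Assume $v_K\to0$ and (7).*

*(a) For all $\alpha>0$ and $0<F\le1$,*

$$
\epsilon_\infty^*(\alpha)\ge\tfrac1{20}\,\Delta(F/2)\exp[-2\alpha\Delta(F)/F]. \tag{8}
$$

*(b) As $\alpha\to\infty$, we have $-\ln\epsilon_\infty^*\asymp\alpha$ if $\beta<1$, and $\epsilon_\infty^*\asymp\alpha^{-\beta/(\beta-1)}$ if $\beta>1$. In particular, Gaussian output weights give $\epsilon_\infty^*\asymp\alpha^{-3}$.*

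*(c) For every $\beta$ there is a rule, not decoupled, with $\epsilon_g\le Ce^{-\alpha/C}$ in the same limit. The constant $C$ depends only on $\Delta$.*

The exponent 3 has a simple origin. With Gaussian output weights, the weakest fraction $F$ of the units affects a fraction of order $F^{3/2}$ of the answers. These units have $FN$ weights, so they remain unlearned when $F$ is below order $\alpha^{-2}$. They then cause an error of order $F^{3/2}=\alpha^{-3}$.

To make this rigorous, fix a set $S$ of hidden units and define, for uniform $\sigma$,

$$
H_S=H\big(g(\sigma)\mid\sigma_{S^c}\big).
$$

Reveal the weights $w_{S^c}$ of the other units to the learner. Their outputs on each query are then known, so for any decoupled rule

$$
I(w_S;y^1,\dots,y^p\mid\omega,w_{S^c})
=\sum_\mu H(y^\mu\mid y^{1},\dots,y^{\mu-1},\omega,w_{S^c})
\le\sum_\mu H(y^\mu\mid\sigma^\mu_{S^c})=pH_S .
$$

Let $w'$ be a conditionally independent copy of the teacher $w$, given $\omega$, the answers and $w_{S^c}$. Data processing gives $I(w_S;w_S')\le pH_S$. Any predictor has the same mean error against $w'$ as against $w$, so the triangle inequality gives

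$$
\epsilon_g\ge\tfrac12\,\mathbb E\,d(w,w'). \tag{9}
$$

Let $\mathcal E$ be an event concerning $(w_S,w_S')$ that would have probability at most $P_0<1$ if they were independent and uniform. Data processing applied to its indicator gives the Fano-type inequality

$$
\Pr(\mathcal E)\le\frac{pH_S+\ln2}{\ln(1/P_0)}. \tag{10}
$$

Now take $S=\{i\le FK\}$ and write $\Delta=\Delta(F)$. By the central limit theorem, $H_S\to\mathbb E\,h(\Phi(Z/\Delta))$, where $Z\sim\mathcal N(0,1-\Delta^2)$ and $\Phi$ is the normal distribution function. Comparing the Gaussian measure of a square with that of its inscribed disc shows that $4\Phi(z)\Phi(-z)\le e^{-z^2/2}$. Therefore

$$
\lim_{K\to\infty}H_S\le\ln2\;\mathbb E\,e^{-Z^2/4\Delta^2}
=\ln2\;\Delta\sqrt{\frac2{1+\Delta^2}}\le\Delta .
$$

Define $t$ by $\ln(1/t)=1+4\alpha\Delta/F$. Let $\mathcal E$ be the event that at least half the units in $S$ have $\theta_i\le t$. We may take $P_0=2^{|S|}t^{(n-1)|S|/2}$. In the limit, (10) then bounds $\Pr(\mathcal E)$ by $2\alpha\Delta/[F\ln(1/t)]<1/2$. Outside $\mathcal E$ we have $D\ge t\sum_{i\le FK/2}v_i^2$. Equations (6) and (9) now give $\epsilon_\infty^*\ge\sqrt t\,\Delta(F/2)/12$, which implies (8). The lower bounds on the error in (b) follow by taking $F=1$ if $\beta<1$, and $F=\alpha^{-1/(\beta-1)}$ if $\beta>1$.

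The matching upper bounds, and part (c), come from one algorithm. It combines Hebbian learning from orthogonal queries [3] with a filter of the kind used in margin-based active learning [15]. For $j\ge0$ put

$$
K_j=2^{-j}K,\qquad S_j=\{i\le K_j\},\qquad G_j=S_j\setminus S_{j+1},\qquad \Delta_j=\Delta(2^{-j}).
$$

The learner keeps a unit vector $u_i$ for each hidden unit, and $\theta_i$ now denotes its angle to $w_i$. It also keeps a bound $\tau_j$ on the angles in the group $G_j$. Initially the $u_i$ are arbitrary and $\tau_j=\pi$.

In a *step for group $j$*, we draw $x_i$ from $\mathcal N(0,I-u_iu_i^{\rm T})$ for $i\in S_j$, and from $\mathcal N(0,I)$ otherwise. The input is *accepted* if

$$
|A|\le\Delta_j,\qquad\text{where } A=\sum_{i\notin S_j}v_i\operatorname{sgn}(u_i\cdot x_i). \tag{11}
$$

Acceptance means that the stronger units are predicted nearly to cancel. We continue until $M=\lceil LnK_j\rceil$ inputs are accepted, where $L$ is a constant, and give up if this takes more than $3M/\Delta_j$ draws. For each $i\in G_j$, let $m_i$ be the mean of $yx_i$ over the accepted inputs, and rotate $u_i$ towards $m_i$ through the angle $\tau_j/2$. Finally we replace $\tau_j$ by $3\tau_j/4$.

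Suppose that the bound $\tau_j$ is valid before the step and that

$$
\sum_{i\notin S_j}v_i^2\theta_i\le C_0\Delta_j^2. \tag{12}
$$

We claim that $L$ can be chosen, depending only on $C_0$ and $\Delta$, so that the following holds. For each $j$ and all sufficiently large $K$, the step finishes and the new bound is valid with probability tending to one as $n\to\infty$.

To see this, define

$$
Y=\sum_{i\notin S_j}v_i\sigma_i-A,\qquad B=\sum_{i\in S_j}v_i\sigma_i,\qquad B'=\sum_{i\in S_{j+1}}v_i\sigma_i .
$$

Then $y=\operatorname{sgn}(A+Y+B)$, and $(B,B')$ is independent of $(A,Y)$. By (12), $\operatorname{Var}Y=(4/\pi)\sum_{i\notin S_j}v_i^2\theta_i\le2C_0\Delta_j^2$.

As $K\to\infty$, the four sums become jointly Gaussian along any subsequence on which their covariances converge. Their second moments are bounded, and the events $|A|=\Delta_j$ and $A+Y+B=0$ have limiting probability zero. The Gaussian estimates below therefore hold up to $o(1)$, uniformly in the angles allowed by (12).

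Since $\operatorname{Var}A\le1$, the acceptance probability exceeds $\Delta_j/2$, so the step finishes with probability tending to one. Integration over $B,B'$ gives

$$
\mathbb E[yB'\mid A,Y]=\sqrt{\frac2\pi}\,\frac{\Delta_{j+1}^2}{\Delta_j}\exp\Big[-\frac{(A+Y)^2}{2\Delta_j^2}\Big].
$$

The Gaussian $Y$ is a multiple of $A$ plus an independent term, so acceptance cannot increase its second moment. Thus $\mathbb E[(A+Y)^2\mid\text{accepted}]\le(2+4C_0)\Delta_j^2$. Jensen's inequality now gives

$$
\mathbb E[yB'\mid\text{accepted}]\ge\sqrt{2/\pi}\;e^{-1-2C_0}\,\Delta_{j+1}^2/\Delta_j. \tag{13}
$$

Returning to finite $K$, let $b_i=\mathbb E[y\sigma_i\mid\text{accepted}]$. The exchange argument shows that $b_i\ge b_k$ for $i\in G_j$ and $k\in S_{j+1}$. The left side of (13) equals $\sum_{k\in S_{j+1}}v_kb_k$, and $\sum_{k\in S_{j+1}}v_k\le\sqrt{K_j}\,\Delta_{j+1}$ for large $K$. As $\Delta_{j+1}\asymp\Delta_j$, it follows that

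$$
b_i\ge c_1/\sqrt{K_j}\qquad(i\in G_j),
$$

with $c_1>0$ depending only on $C_0$ and $\Delta$.

Let $\hat\delta_i$ be the direction of the component of $w_i$ orthogonal to $u_i$, so that $\sigma_i=\operatorname{sgn}(\hat\delta_i\cdot x_i)$. Both $|\hat\delta_i\cdot x_i|$ and the remaining components of $x_i$ are independent of $\sigma$ and of acceptance. Hence $\hat\delta_i\cdot m_i$ has mean $\sqrt{2/\pi}\,b_i$ and variance at most $1/M$. The squared length of the rest of $m_i$ is distributed as $\chi^2_{n-2}/M$ and tends to $1/(LK_j)$.

If $L$ is a large enough multiple of $c_1^{-2}$, the angle between $m_i$ and $\hat\delta_i$ is therefore at most $1/2$ with probability tending to one. Rotating exactly towards $\hat\delta_i$ would leave the angle $|\theta_i-\tau_j/2|\le\tau_j/2$. Using $m_i$ instead adds at most $\tau_j/4$. This proves the claim.

It remains to schedule the steps. Put $\lambda=4^{-\beta}/2$ and choose $\ell$ with $(3/4)^\ell\le\lambda$. In round $r=1,\dots,J$, perform $\ell$ steps for each group $j=0,\dots,r-1$, in that order. Once group $j$ has been treated in round $r$, we have $\tau_j\le\pi\lambda^{r-j}$. The groups already treated in that round thus contribute to $D$ at most a constant times

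$$
\sum_{j<r}4^{-\beta j}\lambda^{r-j}\le4^{-\beta r}.
$$

This verifies (12) at every step, with $C_0$ depending only on $\Delta$. After $J$ rounds the untreated units contribute at most $\pi\Delta_J^2+o(1)$. By (6), the network with weights $u_i$ then has $\epsilon_g=O(2^{-\beta J})$.

If every drawn input is queried, the rule is decoupled, and

$$
\alpha=O\Big(\sum_{r\le J}\sum_{j<r}2^{(\beta-1)j}\Big).
$$

This is $O(J)$ for $\beta<1$ and $O(2^{(\beta-1)J})$ for $\beta>1$, which completes (b). If only accepted inputs are queried, then $\alpha=O(\sum_{r\le J}\sum_{j<r}2^{-j})=O(J)$, which proves (c). Both versions use $O(N^2)$ arithmetic operations at fixed $\alpha$, and neither samples from the version space.

Theorem 2 takes $K\to\infty$ before $\alpha\to\infty$. At fixed $K$, exponential decay eventually returns, and the best decay constant can be found exactly.

**Theorem 3.** *Fix $K$ and $v$, with $\gamma_i>0$ for all $i$. Then*

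$$
\lim_{\alpha\to\infty}\frac{-\ln\epsilon_K^*(\alpha)}{\alpha}=c^*,\qquad
c^*=K\min_{S\ne\emptyset}\frac{H_S}{|S|}. \tag{14}
$$

For the lower bound on the error, take a minimizing set $S$ and put $t=e^{-1-c^*\alpha}$. Let $\mathcal E$ be the event that $\theta_i\le t$ for every $i\in S$, so that we may take $P_0=t^{(n-1)|S|}$. By (10), its complement has probability at least $1/(1+c^*\alpha)$ as $n\to\infty$. Equations (5) and (9) give

$$
\epsilon_K^*(\alpha)\ge\frac{\gamma_1^2\,e^{-1-c^*\alpha}}{2\pi(1+c^*\alpha)} .
$$

For the upper bound we construct a decoupled rule. Constants may now depend on $K$ and $v$. Let $e_1,\dots,e_n$ be the coordinate vectors. First query with all $z_i=e_1$ until every sign pattern $\xi$ has occurred. The correlation of $y$ with $\xi_i$ over these patterns reveals $\operatorname{sgn}w_{i1}$.

It remains to find the angles $\varphi_{ik}=\arctan(w_{ik}/|w_{i1}|)$ for $k\ge2$. The choice

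$$
z_i=e_k\cos\psi-e_1\operatorname{sgn}(w_{i1})\sin\psi
$$

gives $\sigma_i=\xi_i\operatorname{sgn}(\varphi_{ik}-\psi)$, and so compares $\varphi_{ik}$ with a threshold $\psi\in(-\pi/2,\pi/2)$. To make an *exact comparison*, give all other units the vector $e_1$, so that their outputs are known, and repeat until unit $i$ is pivotal. This takes a geometric number of queries with mean $1/\gamma_i$.

Most comparisons will instead be made by all units at once. Fix an ordering of the units, say $1,\dots,K$, and define

$$
R_i=I(\sigma_i;y\mid\sigma_1,\dots,\sigma_{i-1})=H_{\{i,\dots,K\}}-H_{\{i+1,\dots,K\}}. \tag{15}
$$

Suppose for now that after each comparison by unit $i$ we learn $y$ and $\sigma_1,\dots,\sigma_{i-1}$. A *search* of length $T$ for one angle $\varphi$ then follows Horstein's scheme. Start with the uniform density $q$ on an interval known to contain $\varphi$. Compare $\varphi$ with a median of $q$. Multiply $q$ on the right and left of the median, respectively, by

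$$
2\Pr(\sigma_i=\pm\xi_i\mid y,\sigma_1,\dots,\sigma_{i-1}),
$$

computed for uniform $\sigma$. The two factors sum to 2, so $q$ remains normalized. Repeat this $T$ times.

The increments of $\ln q(\varphi)$ are a fixed function of the successive vectors $\sigma$. They are therefore independent and bounded, with mean $R_i$. Call their sum $\Sigma$. The $T$ thresholds divide the starting interval into at most $T+1$ pieces, on each of which $q$ is constant. The piece containing $\varphi$ has length at most $1/q(\varphi)$, which is $e^{-\Sigma}$ times the starting length.

We identify this piece by $\lceil\log_2(T+1)\rceil$ exact comparisons. This also reveals all $T$ outputs $\sigma_i$ of the search. We then bisect by exact comparisons until the interval has shrunk by a factor $e^{-TR_i}$ in total. This takes at most $1+|\Sigma-TR_i|/\ln2$ more comparisons. The mean number of extra queries per search is thus $O(\sqrt T)$.

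To supply the outputs of the earlier units in time, we interleave the searches. Index $T^K$ queries by the points $(t_1,\dots,t_K)$ of the array $\{1,\dots,T\}^K$, visited with $t_1$ running fastest and $t_K$ slowest. Along each line parallel to axis $i$, unit $i$ searches for a different one of its angles. The exact comparisons of a search are made as soon as its line is finished, and they need only its thresholds.

When unit $i$ reaches a point, every line parallel to an axis $k<i$ through the previous point of its search has been finished. The outputs needed for its update are therefore known. One array performs $T^{K-1}$ searches for every unit, at a mean cost of $T^{K-1}[T+O(\sqrt T)]$ queries.

Repeat this until all $n-1$ angles of each unit have been treated, padding the last array if necessary. The costs of the arrays have conditional variances bounded independently of $n$. With probability tending to one, this *pass* therefore costs at most $n[T+O(\sqrt T)]$ queries. It shrinks every interval of unit $i$ by the factor $e^{-TR_i}$.

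We finally combine passes with different orderings. For $i\notin S$,

$$
H_{S\cup\{i\}}-H_S=I(\sigma_i;\,y,\sigma_{S^c\setminus\{i\}})
$$

is nonnegative and does not increase as $S$ grows. Hence $H_S$ is nondecreasing and submodular, with $H_\emptyset=0$. For such a function, Edmonds' theorem [16] states that any nonnegative vector whose sum over each $S$ is at most $H_S$ is dominated by a convex combination of the $K!$ vectors (15), one for each ordering. By (14), this applies to the vector with all entries $c^*/K$.

Divide a total length $T$ among successive passes in the proportions of this combination, rounding up. With $\alpha=[T+O(\sqrt T)]/K$, every angle is then confined to an interval of length $\eta=\pi e^{-c^*T/K}$. We stop if the budget is exceeded, which has vanishing probability.

Estimate each angle by the point of its interval nearest to zero. Write $w_i=\zeta/|\zeta|$ with $\zeta$ standard Gaussian. The $k$th entry of $\zeta/|\zeta_1|$ is $\tan\varphi_{ik}$, and its error is at most $\eta(1+\zeta_k^2/\zeta_1^2)$. By the law of large numbers, the relative error of this vector is asymptotically at most $\eta(|\zeta_1|+2/|\zeta_1|)$. The angle $\theta_i$ is at most $\pi$ times the smaller of the relative error and 1. Hence $\mathbb E\theta_i=O(\eta\ln(1/\eta))$ in the limit, and (5) completes the proof of Theorem 3.

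For equal output weights, $H_S$ is a concave function of $|S|$. Equation (14) then gives $c^*=\ln2$, the perceptron value expected at finite $K$ in Ref. [1]. Unrestricted queries reach $\ln2$ for every network in Theorem 3, because they can make any unit pivotal and so perform an exact comparison with one query. Decoupled rules lose already for $v\propto(1,1,1,2)$. There the three weak units minimize (14), and $c^*=\frac43h(\frac18)\approx0.50$.

Ref. [1] also asked how the decay constant depends on $K$ in more general networks, and considered orders $1$ and $1/\ln K$ for query by committee. For decoupled queries it can be much smaller than either.

**Corollary.** *For Gaussian output weights and each $\eta>0$, there is a constant $C$ such that, for all large $K$, with probability at least $1-\eta$ all $\gamma_i$ are positive and*

$$
C^{-1}K^{-1/2}\le c^*\le CK^{-1/2}.
$$

To prove this, note that $H_S\ge H_{\{i\}}=\gamma_i\ln2$ for $i\in S$. Every set of size $m$ contains an index $i\ge m$, so

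$$
K\ln2\,\min_m\frac{\gamma_m}{m}\le c^*\le K\gamma_1\ln2. \tag{16}
$$

Let $a_1,\dots,a_K$ be the normal variables before sorting. The unit with weight $|a_i|$ is pivotal when $|Z_i|<|a_i|$, where $Z_i=\sum_{k\ne i}|a_k|\sigma_k$. We show that, with probability tending to one over the weights, this event has probability $\asymp|a_i|/\sqrt K$ for all $i$ with $|a_i|\le1$.

The indicator of $(-1,1)$ lies between Selberg's function $\Lambda_-(z)=\sin^2(\pi z)/[\pi^2z^2(1-z^2)]$ [17] and $\Lambda_+(z)=2\sin^2z/z^2$. Both have positive integrals, and continuous Fourier transforms supported in $[-2\pi,2\pi]$. Fourier inversion gives

$$
\mathbb E_\sigma\Lambda_\pm(Z_i/|a_i|)=\frac{|a_i|}{2\pi}\int\hat\Lambda_\pm(|a_i|\nu)\prod_{k\ne i}\cos(a_k\nu)\,d\nu .
$$

With probability tending to one, all $|a_k|$ lie in $[K^{-2},\ln K]$, at least half lie in $[0.1,1.5]$, and $\sum a_k^2=(1+o(1))K$. For $|\nu|\le1$ the product is then bounded in modulus by $e^{-c_2K\nu^2}$, with $c_2>0$ an absolute constant. By dominated convergence after rescaling $\nu$ by $\sqrt K$, this range contributes $(1+o(1))\hat\Lambda_\pm(0)\sqrt{2\pi/K}$ to the integral, uniformly in $i$.

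For $1<|\nu|\le2\pi K^2$ we have $\mathbb E|\cos(a_k\nu)|\le[(1+e^{-2})/2]^{1/2}<0.76$. The absolute contributions of this range, summed over $i$, have mean $O(K^3\,0.76^K)$. They are negligible by Markov's inequality, which proves the estimate.

The smallest $|a_i|$ is of order $1/K$ in probability, so (16) gives the upper bound. For the lower bound we use Daniels' theorem [18]: with probability $1-\eta/2$, the $m$th smallest of $K$ independent uniform variables on $[0,1]$ is at least $\eta m/2K$ for all $m$. The same bound holds for the $|a_i|$, whose density is less than one. With probability tending to one, more than half the $|a_i|$ are at most 1. Then $\gamma_m/m$ is at least a constant times $\eta K^{-3/2}$ for $m\le\lceil K/2\rceil$, and monotonicity of $\gamma_m$ extends this to all $m$. The corollary follows from (16).

For practical query design, these results show that gaining a full bit per query does not certify a good rule. In a large tree network with Gaussian output weights, the constructive rule reduces the entropy as fast as possible, yet its error decays no faster than $\alpha^{-3}$. Better estimates of the means or a better training algorithm cannot remove this limit. The inputs to different units must be coordinated, and with known output weights the filter (11) is enough.

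We have not determined the exact learning curve of the constructive rule itself, which may be worse than the optimum of its class. At the borderline $\beta=1$ our bounds do not match. It also remains open whether the same obstruction affects queries orthogonal to all mean weight vectors in a fully connected network, where the hidden outputs need not be independent.

---

[1] P. Sollich, *Learning from minimum entropy queries in a large committee machine*, Phys. Rev. E **53**, R2060 (1996); arXiv:adap-org/9604001.

[2] H. Schwarze and J. Hertz, Europhys. Lett. **20**, 375 (1992).

[3] W. Kinzel and P. Ruján, Europhys. Lett. **13**, 473 (1990).

[4] H. S. Seung, M. Opper and H. Sompolinsky, *Query by committee*, Proc. COLT (1992), p. 287.

[5] Y. Freund, H. S. Seung, E. Shamir and N. Tishby, Machine Learning **28**, 133 (1997).

[6] L. Chen, H. Hassani and A. Karbasi, *Near-optimal active learning of halfspaces via query synthesis in the noisy setting*, arXiv:1603.03515. This work also reduces the learning of a perceptron to noisy searches in planes.

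[7] H. Cui, L. Saglietti and L. Zdeborová, *Large deviations for the perceptron model and consequences for active learning*, arXiv:1912.03927.

[8] E. B. Baum, IEEE Trans. Neural Networks **2**, 5 (1991).

[9] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis, *Agnostically learning multi-index models with queries*, arXiv:2312.16616.

[10] G. Wang and S. Dughmi, *On the sample complexity of active learning with membership queries*, arXiv:2609.27241.

[11] The rate region is due to R. Ahlswede (1971) and H. Liao (1972). For it and for successive decoding, see T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Chap. 15.

[12] Y. Kaspi, O. Shayevitz and T. Javidi, *Searching for multiple targets with measurement dependent noise*, Proc. IEEE ISIT (2015).

[13] M. Horstein, IEEE Trans. Inf. Theory **9**, 136 (1963).

[14] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

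[15] M.-F. Balcan, A. Broder and T. Zhang, *Margin based active learning*, Proc. COLT (2007), p. 35.

[16] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in *Combinatorial Structures and Their Applications* (Gordon and Breach, 1970), p. 69.

[17] J. D. Vaaler, Bull. Amer. Math. Soc. **12**, 183 (1985).

[18] H. E. Daniels, Proc. R. Soc. London A **183**, 405 (1945).
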